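# A Depth Lower Bound for Directional Graph Networks

Claude

*Autonomous unpublished manuscript*

*Low-frequency Laplacian directions on the sparse stochastic block model*

## Abstract

Directional graph networks (DGNs) steer messages along the gradients of low Laplacian eigenvectors. They renormalize these gradients at every node, so they can read very small eigenvector entries, and localization of the eigenvectors does not by itself limit them. We prove a lower bound that reaches these entries.

We work in the two-community block model with edge probabilities $a/n$ and $b/n$, for fixed distinct $a,b>0$ with $a+b>2$. Node features are uninformative, and the directions come from the combinatorial Laplacian of the giant component. For some $\gamma>0$, a DGN with uniformly Lipschitz layers does asymptotically no better than a random guess if it has at most $\gamma\log n$ layers, the $n^\gamma$ lowest eigenvectors, $n^\gamma$ bits of parameters, and normalization constant $\epsilon\ge n^{-1-\gamma}$. This holds however large $a/b$ is, even if the parameters are fitted to the true labels. For the Fiedler field and bounded depth, it holds for every $\epsilon\ge0$.

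## 1 Introduction

Beaini et al. [1] introduced DGNs to give message passing a global sense of direction. Their theory suggests that low eigenvectors shorten communication between distant nodes. They name the stochastic block model as a favourable case, because there these eigenvectors should follow the communities. We ask how far this advantage extends.

The natural test is the block model of bounded average degree. Without eigenvectors, a small multiple of $\log n$ rounds of message passing sees only a random tree whose shape is independent of the labels [2, 3]. When $(a-b)^2>2(a+b)$, a linearized belief propagation detects the communities in $O(\log n)$ rounds [4]. Eigenvectors are computed from the whole graph, so they might replace most of these rounds.

Classical spectral clustering is understood to fail in this regime because the extreme eigenvectors concentrate on small subgraphs [5, 6]. That explanation does not cover a DGN. After normalization, a gradient of size $1/n$ counts as much as a gradient of size $1$. A vector can have almost all of its Euclidean norm on a few nodes and still display every label in its other entries.

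We show that, for the combinatorial Laplacian, the small entries do not help. No rule of radius $\gamma\log n$ detects the communities from the $n^\gamma$ lowest eigenvectors if its Lipschitz constant in their entries is at most $n^{1+\gamma}$. We also show that the Fiedler gradient has size at least $1/(n\log^3n)$ at almost every node of the giant component, so such rules do resolve its direction. Thus Lipschitz DGNs with $\epsilon\ge n^{-1-\gamma}$ need the same order of depth that suffices for belief propagation with no eigenvectors.

## 2 Theoretical development

### 2.1 Intuitive overview

Edges of the block model can be divided into *informative* edges, which fix the relative label of their endpoints, and *neutral* edges, which do not. To reverse the label of a node, we reverse its informative cluster up to depth $r$ and reattach the edges that leave it. The law of the graph barely changes, and the neighbourhood of the node stays the same.

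A low eigenvector is nearly harmonic. The change in its value at the node is therefore governed by the chance that a random walk reaches a reattached edge. Each such edge ends an informative path of length $r$, so this chance is exponentially small in $r$. For $r$ proportional to $\log n$, we gain a power of $n$ over the average entry.

The main obstacle is that close eigenvalues can make individual eigenvectors unstable. We show that they can mix only within a space of small dimension. We then reverse many more labels than that dimension can account for.

### 2.2 Overview of the theoretical contributions

**A thin low band.** The bottom of the spectrum contains few eigenvalues, and their eigenvectors have small $L^1$ norm (theorem 2.1).

**Logarithmic depth.** Local rules of small logarithmic radius fail even when they read this band at a precision polynomially finer than $1/n$ (theorem 2.2).

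**Size of the Fiedler field.** That precision determines the normalized Fiedler field at almost every node (theorem 2.3).

**Consequences for DGNs.** Theorem 3.1 transfers these results to the architecture of [1].

### 2.3 Directions in a sparse block model

Fix distinct $a,b>0$ with $d=(a+b)/2>1$. The nodes $x\in[n]$ have independent uniform labels $\sigma_x\in\{\pm1\}$. Given the labels, pairs are joined independently, with probability $a/n$ if their labels agree and $b/n$ otherwise. Call the graph $G$ and its largest component $\mathcal C$. "Whp" means with probability tending to $1$.

Let $(Lf)(x)=\sum_{y\sim x}(f(x)-f(y))$. Its eigenvalues on $\mathcal C$ are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Eigenvectors always belong to $\mathcal C$, have unit $L^2$ norm, and are extended by zero. Following [1], an eigenvector $\phi$ defines a field $F$ on the edges and its normalization $\hat F$:
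$$F_{xy}=\phi(y)-\phi(x),\qquad \hat F_{xy}=\frac{F_{xy}}{\|F_{x,:}\|_1+\epsilon}.$$
Zero rows remain zero when $\epsilon=0$. The directional aggregators are
$$B_{av}f(x)=\sum_{y\sim x}|\hat F_{xy}|f(y),\qquad B_{dx}f(x)=\sum_{y\sim x}\hat F_{xy}\,(f(y)-f(x)).$$

The *overlap* of a prediction $\hat\sigma:\mathcal C\to[-1,1]$ is $\frac1n|\sum_{x\in\mathcal C}\sigma_x\hat\sigma_x|$. If $(1+\hat\sigma_x)/2$ is the probability of answering $+1$, overlap $o(1)$ means accuracy $1/2+o(1)$ on $\mathcal C$.

### 2.4 The low-frequency band

Let $N(y)$ count the indices $j\ge1$ with $\lambda_j\le y$. The first theorem is proved in appendix A.2.

**Theorem 2.1 (Thin low band).** *There is $C_1=C_1(a,b)$ with the following property. For every $\kappa\in(0,1/10]$ there are deterministic $y_1<y_2\le C_1/\log^2n$, with $y_2-y_1=\Omega_\kappa(1/\log^2n)$, such that whp*
$$N(y_1)\ge n^{\kappa/2},\qquad N(y_2)\le n^{2\kappa},$$
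*and every eigenvector with eigenvalue in $(0,y_2]$ satisfies $\|\phi\|_1\le n^{2\kappa}$.*

### 2.5 Local rules with access to eigenvectors

**Definition 1 (Local rule).** A rule of radius $\ell$ with $k$ inputs assigns a number in $[-1,1]$ to a node $x$. It may depend arbitrarily on the rooted ball $B_\ell(x)$, including the node names. It also reads $k$ real functions on that ball. Its *sensitivity* is its Lipschitz constant in those functions, for the maximum norm.

The next theorem, proved in appendix A.3, is the main result.

**Theorem 2.2 (Logarithmic depth).** *There is $\gamma=\gamma(a,b)>0$ with the following property. Let $k\le n^\gamma$. Let $\mathcal R_n$ be a deterministic family of at most $\exp(n^\gamma)$ rules with $k$ inputs, radius at most $\gamma\log n$ and sensitivity at most $n^{1+\gamma}$. Then the supremum of the overlap, over all rules in $\mathcal R_n$ and all choices of $k$ eigenvectors with eigenvalues in $(0,\lambda_k]$, tends to $0$ in probability.*

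The supremum is taken after the graph and labels are revealed. It therefore covers any training procedure within $\mathcal R_n$, and any choice of signs or eigenspace bases.

### 2.6 Size of the Fiedler field

Theorem 2.2 would say little about directions if typical gradients were much smaller than $n^{-1-\gamma}$. Appendix A.4 excludes this for the Fiedler vector $\phi_1$.

**Theorem 2.3 (Size of the Fiedler field).** *Whp $\lambda_1$ is simple, and the field of $\phi_1$ satisfies $\|F_{x,:}\|_1\ge1/(n\log^3n)$ at all but $o(n)$ nodes $x\in\mathcal C$.*

## 3 Consequences for the architecture

We allow the mean, minimum and maximum aggregators, together with $B_{av}$, $B_{dx}$ and the absolute value of the latter's output. Call a DGN *$\Lambda$-bounded* if:

- its input features are bounded by $\Lambda$ and independent of $(G,\sigma)$;
- its message, update and readout maps are $\Lambda$-Lipschitz in the maximum norm, and bounded by $\Lambda$ at the origin;
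- its degree scalers are capped at $\Lambda$, and its output lies in $[-1,1]$.

**Theorem 3.1 (Lower bound for DGNs).** *For every $\Lambda$ there is $\gamma'=\gamma'(a,b,\Lambda)>0$ with the following property. Fix a family of at most $\exp(n^{\gamma'})$ $\Lambda$-bounded DGNs. Its largest overlap tends to $0$ in probability in each of these cases:*

1. *The networks use at most the $n^{\gamma'}$ lowest nonconstant eigenvectors, have at most $\gamma'\log n$ layers, and have $\epsilon\ge n^{-1-\gamma'}$.*
2. *The networks use only $\phi_1$, have a bounded number of layers, and have any $\epsilon\ge0$.*

The proof is in appendix A.5.

## 4 Comparison to the literature

The closest earlier statement we know is due to Abbe, Boix-Adserà, Ralli and Sandon [6]. They argue, without a full proof, that 2-means on the dominant eigenvectors of the random-walk matrix fails in this model. Their reason is localization, as in Krzakala et al. [5]. Theorem 2.2 concerns the combinatorial Laplacian. It allows polynomially many eigenvectors, magnification beyond a factor $n$, and further message passing. The local obstructions of [2, 3] do not allow global inputs. Baranwal [7] studies depth in the different setting of informative node features.

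Several tools are borrowed. Expansion of large connected sets and the time scale $\log^2n$ come from work on mixing in the giant component [8, 9]. Paths are known to govern small Laplacian eigenvalues in related regimes [10, 11]. Informative edges are the percolation representation of broadcasting on trees [12]. The antichain argument for theorem 2.3 follows the use of Sperner's lemma by Bourgain and Kenig [13].

## 5 Conclusion

Under the hypotheses of theorem 3.1, low-frequency directions give no shortcut to community detection on sparse block models, however strong the signal. This does not conflict with the PATTERN experiments of [1], whose graphs are small and much denser. We have not treated the normalized Laplacians. For $\epsilon=0$, we have not treated several fields or logarithmic depth.

## A Appendix - Mathematical proofs

### A.1 Expansion and flattening

Write $\mathcal E(f)=\langle f,Lf\rangle$ and let $\partial S$ be the set of edges leaving $S$. Let $\mu(S)$ be the minimum of $\mathcal E(f)$ over unit vectors supported in $S$. Put
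$$a_+=\max(a,b),\qquad \Delta=\frac{2\log n}{\log\log n},\qquad V_j=(8a_+)^{j+1}\log n.$$

We use the following facts from [14, sections 3.1–3.2]. There is $\zeta>0$ such that whp $|\mathcal C|=(\zeta+o(1))n$ and all other components have $o(n)$ nodes. Moreover, for each $\eta>0$ there is $\eta'>0$ such that whp deleting any $\eta'n$ edges leaves a component with at least $(\zeta-\eta)n$ nodes.

**Lemma A.1 (Expansion).** *There are constants $\alpha,\beta\in(0,1/2]$ such that, with $s=\lceil2\beta^{-1}\log n\rceil$:*

*(a) For $j\le s$, the expected number of connected $j$-sets with $|\partial S|<\alpha j$ is at most $ne^{-\beta j}$.*

*(b) Whp all degrees are at most $\Delta$, all balls satisfy $|B_j(x)|\le V_j$, and all components other than $\mathcal C$ have fewer than $s$ nodes.*

*(c) For each $\delta>0$ there is $\alpha_\delta>0$ such that whp every connected $S\subseteq\mathcal C$ with $s\le|S|\le(1-\delta)|\mathcal C|$ has $|\partial S|\ge\alpha_\delta|S|$. One may take $\alpha_{1/2}=\alpha$.*

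*Proof.* Let $j\le\alpha n$. After averaging over labels, a given tree on $j$ nodes is present with probability $(d/n)^{j-1}$. So the expected number of connected $j$-sets is at most $n(ed)^j$.

Condition on the labels and edges inside such a set. Each outside node has a neighbour in it independently, with probability at least $dj/n-(a_+j/n)^2$. By Chernoff's bound, there are fewer than $\alpha j$ such nodes with probability at most $\exp(-(d-O(\alpha\log\frac1\alpha))j)$. Since $1+\log d<d$, the bound in (a) holds for all $j\le\alpha n$ when $\alpha,\beta$ are small.

Summing over $j\ge s$ gives (c) for $|S|\le\alpha n$, and the statement about small components. For larger $S$, deleting $\partial S$ shrinks the largest component by a linear amount, so (c) follows from [14]. Decrease $\alpha$ if necessary.

A degree is at least $j$ with probability at most $a_+^j/j!$. Finally, suppose a sphere has at most $u$ nodes, where $u\ge\log n$. The size of the next sphere is dominated by a binomial of mean $a_+u$, and exceeds $8a_+u$ with probability at most $n^{-8}$. ∎

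From now on we work on these events.

For $f\ge0$ on $\mathcal C$ and a size threshold $h$, let $U(u)$ be the union of those components of $\{f>u\}$ that have at least $h$ nodes. The *flattening* of $f$ is
$$f_*(x)=\int_0^\infty\mathbf 1[x\in U(u)]\,du.$$
Thus $f_*\le f$ and $\{f_*>u\}=U(u)$ for $u\ge0$. The components of $\{f>f_*\}$ are called *pieces*.

**Lemma A.2 (Flattening).** *Each piece $S$ has fewer than $h$ nodes. On $S$ the function $f_*$ equals a constant $u_S$, and $f\le u_S$ at all outside neighbours of $S$. Along every edge, the increment of $f_*$ lies between $0$ and the increment of $f$.*

*Suppose also that every connected subset $S$ of $\operatorname{supp}f$ with $|S|\ge h$ has $|\partial S|\ge\alpha_\delta|S|$. If $g=\chi(f_*)$ with $\chi$ nondecreasing and $\chi(0)=0$, then*
$$\|g\|_2^2\le Q\,\mathcal E(g),\qquad Q=2\Delta/\alpha_\delta^2=o(\log n).\tag{1}$$

*Proof.* Suppose $f(x)>f_*(x)=u$. The component $S$ of $x$ in $\{f>u\}$ has fewer than $h$ nodes. Its nodes share a component at every lower level, so $f_*=u$ on $S$. An outside neighbour $y$ has $f(y)\le u$. It shares a component with $S$ at all levels below $f(y)$, so $f_*(y)=f(y)$. Hence $S$ is a piece.

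The endpoints of an edge share a component at all levels below the smaller of their two values. This proves the claim on increments.

Every superlevel set of $g$ has expansion at least $\alpha_\delta$. Integrating over levels and using Cauchy–Schwarz,
$$\alpha_\delta\|g\|_2^2\le\sum_{xy}|g(x)^2-g(y)^2|\le\sqrt{2\Delta\,\mathcal E(g)}\,\|g\|_2.\qquad∎$$

**Lemma A.3 (Counting eigenvalues).** *Let $D\subseteq\mathcal C$. Suppose every connected $S\subseteq\mathcal C\setminus D$ with $|S|\le|\mathcal C|/2$ satisfies $|\partial S|\ge\alpha|S|$ if $|S|\ge h$, and $\mu(S)\ge y$ if $|S|<h$. Then, with $Q=2\Delta/\alpha^2$,*
$$\lambda_{|D|+1}\ge(\sqrt Q+y^{-1/2})^{-2}.$$

*Proof.* Let $f\ge0$ vanish on $D$ and on at least half of $\mathcal C$. Lemma A.2 gives
$$\|f\|_2\le\|f_*\|_2+\|f-f_*\|_2\le(\sqrt Q+y^{-1/2})\sqrt{\mathcal E(f)}.$$
The span of the first $|D|+2$ eigenvectors contains a plane of functions vanishing on $D$. By continuity, a nonzero $g$ in this plane has median zero. Apply the inequality to $g^+$ and $g^-$, and use $\mathcal E(g^+)+\mathcal E(g^-)\le\mathcal E(g)$. ∎

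Every proper subset $S$ of $\mathcal C$ has $\mu(S)\ge|S|^{-2}$, by Cauchy–Schwarz along a path leaving $S$. Taking $D=\emptyset$ and $h=s$ gives
$$\lambda_1\ge1/(4s^2).\tag{2}$$

Next fix a small $c>0$ and put $h=\lceil c\log n\rceil$ and $t=h^3$. Let $D$ be the union of the connected subsets of $\mathcal C$ with $h\le|S|\le s$ and $|\partial S|<\alpha|S|$. Whp $|D|\le n^{1-\beta c+o(1)}$, and lemma A.3 gives $\lambda_{|D|+1}\ge1/(4h^2)$. So the heat kernel $P_u=e^{-uL}$ satisfies whp
$$\sum_{z\in\mathcal C}P_{2t}(z,z)\le|D|+1+ne^{-h/2}\le n^{1-\beta c+o(1)}.\tag{3}$$

### A.2 Proof for theorem 2.1 (Thin low band)

**Step 1: traps and tails.** A *trap* is a connected set of exactly $s$ nodes. Let $Z(y)$ be the largest number of disjoint traps with $\mu\le y$. We claim that
$$\operatorname{Var}Z(y)\le n^{o(1)}(\mathbb EZ(y)+1).\tag{4}$$
Generate $G$ from the labels and independent uniform variables on the pairs. Let $G^+$ consist of the pairs whose variable is at most $a_+/n$, and let $\Delta^+$ be its maximum degree. Let $P$ be the union of an optimal packing, so that $|P|=sZ(y)$.

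Resampling a label can destroy only traps that meet that node's closed neighbourhood in $G^+$. Resampling a pair destroys at most two traps, and only if the pair meets $P$ and lies in $G^+$ before or after. The one-sided Efron–Stein inequality therefore bounds the variance by $O(\mathbb E[(\Delta^++1)^2|P|])$. Since $\mathbb P(\Delta^+>\log n)=n^{-\omega(1)}$, this proves (4).

Now mark each node independently with probability $1/2$. A *$p$-tail* is a component of the marked subgraph that is a path on $p$ nodes and has exactly one outgoing edge, at an end. The unmarked endpoint of this edge is its *anchor*. Moving an anchor to another unmarked node does not change the set of tails. So, given everything except the anchors, the anchors are independent, and each equals any given unmarked node with probability $\Theta(1/n)$.

For $p=O(\log n)$, counting paths shows that the expected number of $p$-tails is at least $ne^{-Cp}$, with $C=C(a,b)$. The proof of (4) also applies to this number. It is therefore concentrated whenever $Cp\le\frac14\log n$.

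Take $p=\lfloor\log n/(4C)\rfloor$. By lemma A.1(a), the tails occupy $o(n)$ nodes whp. A constant fraction of them is then anchored in the giant component of the remaining graph. They are pairwise nonadjacent, and a linear test function gives $\mu\le3/p^2$ for each. Hence, for some $C_1=C_1(a,b)$, whp
$$N\big(C_1/(2\log^2n)\big)\ge n^{2/3}.\tag{5}$$

**Step 2: the upper count.** Let $y$ be the least number with $\mathbb EZ(y)\ge n^\kappa$. A trap with $\mu<s^{-2}$ is an entire component, so lemma A.1(a) gives $y\ge s^{-2}$.

Consider a deterministic $y'<y$ with $y'\le C_1/\log^2n$. Whp $Z(y')\le n^\kappa\log n$. Let $P$ be the union of an optimal packing. Let $D$ consist of $P$ and the components of $\mathcal C\setminus P$ with fewer than $s$ nodes. A connected set of at most $s$ nodes in $\mathcal C\setminus D$ extends to a trap disjoint from $P$. Thus
$$|D|\le n^{\kappa+o(1)},\qquad \mu(S)>y'\ \text{ for connected }S\subseteq\mathcal C\setminus D\text{ with }|S|\le s.\tag{6}$$
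Lemma A.3 gives $\lambda_{|D|+1}\ge(1-o(1))y'$. If $y>C_1/\log^2n$, the choice $y'=C_1/\log^2n$ contradicts (5). So $y\le C_1/\log^2n$.

Choose a constant $\tau\in(0,1/12]$, depending on $\kappa$, such that $p=\lceil4\tau s\rceil$ satisfies $e^{-Cp}\ge n^{-\kappa/4}$. Set
$$y_1=(1-3\tau)y,\qquad y_2=(1-2\tau)y,\qquad y'=(1-\tau)y.$$
From now on $D$ is the set in (6) for this $y'$. Then $N(y_2)\le|D|\le n^{2\kappa}$, and $y'\ge(1+\tau)y_2$.

**Step 3: the lower count.** By (4), whp $Z(y)\ge n^\kappa/2$. Without looking at the marks, choose $n^{\kappa-o(1)}$ disjoint, pairwise nonadjacent traps with $\mu\le y$. The unit minimizer on each trap has a *peak*, a node where its square is at least $1/s$. Whp at least a third of the peaks are unmarked.

Select each $p$-tail independently with probability $s^{-2}$, and resample the anchors of the selected tails. The new graph has the same law as $G$. A trap meets at most $s$ tails, so whp almost all the chosen traps meet no selected tail. Keep those that also have an unmarked peak.

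Whp at least $n^{1-\kappa/4-o(1)}$ tails are selected. Each kept peak then receives one with probability at least $n^{-\kappa/4-o(1)}$. These events are pairwise negatively correlated, so whp at least $n^{3\kappa/4-o(1)}$ of them occur.

For each such trap, extend its minimizer as a constant along every selected tail now anchored in the trap. The energy does not increase, and the squared norm becomes at least $1+p/s$. The Rayleigh quotient is therefore at most $y/(1+4\tau)\le y_1$. The enlarged traps are disjoint, pairwise nonadjacent and connected. They have at least $s$ nodes, so whp they lie in the giant component. The min-max principle gives $N(y_1)\ge n^{\kappa/2}$.

**Step 4: the $L^1$ bound.** We prove a more general estimate, which is used again in A.4. Fix $\delta>0$. Let $\phi$ have eigenvalue $\lambda\in(0,y_2]$ and let $\theta\ge0$. Suppose $f=(\phi-\theta)^+$ is supported on at most $(1-\delta)|\mathcal C|$ nodes. We claim that
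$$\|f\|_1\le3(1+1/\tau)M_0,\qquad M_0=s|D|\,\|f\|_\infty+n\theta+1/n.\tag{7}$$

On its support, $f$ satisfies $Lf\le\lambda(f+\theta)$. Flatten $f$ with threshold $s$. For a piece $S$ avoiding $D$, put $g=(f-u_S)\mathbf 1_S$. Lemma A.2 gives $Lg\le Lf$ on $S$. By (6),
$$(1+\tau)\lambda\|g\|_2^2\le\mathcal E(g)\le\lambda\|g\|_2^2+\lambda(u_S+\theta)\|g\|_1.$$
Since $\|g\|_1^2\le|S|\|g\|_2^2$, we get $\|g\|_1\le(u_S+\theta)|S|/\tau$.

The pieces meeting $D$ contain at most $s|D|$ nodes. So, with $M(u)=M_0+\sum_{U(u)}f_*$,
$$\sum_{U(u)}(f+\theta)\le(1+1/\tau)M(u),\qquad\|f\|_1\le(1+1/\tau)M(0).$$
Summing $Lf$ over $U(u)$ now gives
$$\sum_{xy\in\partial U(u)}|f_*(x)-f_*(y)|\le\sum_{U(u)}Lf\le\lambda(1+1/\tau)M(u).$$

Let $g_u=\min((f_*-u)^+,u)$. Integrating the last bound over the levels in $[u,2u]$ yields $\mathcal E(g_u)\le u\lambda(1+1/\tau)M(u)$. Also $\|g_u\|_2^2\ge u^2|U(2u)|$. By (1),
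$$M(2u)-M(4u)\le4u|U(2u)|\le\eta M(u),\qquad\eta=4Q\lambda(1+1/\tau)=o(1/\log n).$$

If $M(u)\le2M(2u)$, this gives $M(2u)\le M(4u)/(1-2\eta)\le2M(4u)$. Since $M$ is constant near $0$, induction shows that $M(u)\le M(2u)/(1-2\eta)$ for every power of two $u$.

Let $u_0$ be the largest power of two below $n^{-2}$. There are $O(\log n)$ doublings from $u_0$ to $1$, so $M(u_0)\le(1+o(1))M(1)=(1+o(1))M_0$. Finally $M(0)\le M(u_0)+1/n\le3M_0$, which proves (7).

To finish, choose the sign of $\phi$ so that $\phi^+$ is supported on at most half of $\mathcal C$, and take $\theta=0$. As $\phi$ sums to zero, $\|\phi\|_1=2\|\phi^+\|_1\le n^{\kappa+o(1)}$. ∎

### A.3 Proof for theorem 2.2 (Logarithmic depth)

Let $c>0$ be sufficiently small in terms of $a,b$. Keep $h$ and $t$ from (3), and set
$$r=\lceil c^2\log n\rceil,\quad\kappa=c^3,\quad\gamma=\kappa/2,\quad\ell=\lfloor\gamma\log n\rfloor,\quad m=\lceil n^{4\kappa}\rceil.$$
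Implied constants in exponents depend only on $a,b$. In particular,
$$V_r=n^{O(c^2)},\qquad V_\ell=n^{O(c^3)},\qquad e^{y_2t}=n^{O(c^3)}.$$
Let $\Pi$ project onto the eigenvectors with eigenvalues in $(0,y_2]$, and put $W(x)=\sqrt{\Pi(x,x)}$. Every $\psi$ in the range of $\Pi$ satisfies $|\psi|\le\|\psi\|_2W$. By theorem 2.1, whp $\|W\|_1\le n^{4\kappa}$.

**Step 1: reversing labels.** Give each pair one of three states. It is a neutral edge with probability $\min(a,b)/n$. If $\sigma_x\sigma_y=\operatorname{sign}(a-b)$, it is an informative edge with probability $|a-b|/n$. With the remaining probability it is absent. This generates $G$. Given $(G,\sigma)$, edges are informative independently, each with probability at most
$$q=|a-b|/a_+<1.$$

Draw independent uniform roots $o_1,\dots,o_m$ and independent uniform signs $\omega_1,\dots,\omega_m$. Since $m^2V_r^2=o(n)$, whp the balls $B_r(o_i)$ are disjoint trees.

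Call a node *interior* if an informative path of fewer than $r$ edges joins it to a root. Suppose the informative edges incident to interior nodes form $m$ disjoint trees, one per root. Call their nodes at depth $r$ *tips*. For every $i$ with $\omega_i=-1$, make the following move:

- Reverse the labels of the interior nodes of tree $i$.
- Replace each edge $uv$ leading to one of its tips $v$ by an informative edge $uv'$. Choose $v'$ independently and uniformly among the non-interior nodes with label $-\sigma_v$.

Do nothing if the tree condition fails, if the new tips are not distinct from each other and from all old tips, or if a new edge is already present. These cases have probability $o(1)$. Write $\xi$ for the original configuration of labels and edge states, and $\tilde\xi$ for the result. Tildes denote objects belonging to $\tilde\xi$.

We claim that, jointly with the roots and signs, the laws of $(\xi,\tilde\xi)$ and $(\tilde\xi,\xi)$ differ by $o(1)$ in total variation.

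A completed move preserves the interior nodes, and its reverse is also a valid move. Whp the trees have at most $n^{1/10}$ nodes in total and $|\sum_x\sigma_x|\le n^{3/5}$. Then the forward and reverse transition probabilities have ratio $(1+O(n^{-2/5}))^{n^{1/10}}=1+o(1)$.

The two configurations have equally many edges of each type, so their probabilities differ only through absent pairs. The product of the absence probabilities over *all* pairs depends only on $(\sum_x\sigma_x)^2$, and changes by a factor $\exp(O(n^{-3/10}))$. Correcting for present edges contributes a factor $\exp(O(\Delta n^{-9/10}))$. Thus detailed balance holds up to a factor $1+o(1)$ outside an event of probability $o(1)$. This proves the claim, which we call *symmetry*.

**Step 2: the changed edges.** Let $X$ be the set of endpoints of changed edges. Whp the new tips avoid all the balls $B_r(o_i)$. Then $X$ is at distance at least $r-1$ from every root, so
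$$\tilde B_\ell(o_i)=B_\ell(o_i),\qquad\tilde\sigma_{o_i}=\omega_i\sigma_{o_i}.\tag{8}$$

In the following probabilities and expectations, fix $(G,\sigma)$ with the high-probability properties above, and discard outcomes where the balls are not disjoint trees. For every node $x$,
$$\mathbb P(x\in X)\le4mV_r/n,\qquad\mathbb P(x\in X\mid o_i)\le q^{r-1}+4mV_r/n\le2q^{r-1}.\tag{9}$$
Indeed, a random root lies within distance $r$ of $x$ with probability at most $V_r/n$. Each of at most $mV_r$ new tips equals $x$ with probability at most $3/n$. For $x$ to be a tip of tree $i$, or the parent of one, the unique path to it in $B_r(o_i)$ must be informative.

The first bound in (9), Markov's inequality and symmetry give whp
$$\sum_{x\in X}\big(W(x)+\tilde W(x)\big)\le n^{-1+O(c^2)}.\tag{10}$$

Also, whp $\mathbf 1[o_i\in\mathcal C]=\mathbf 1[o_i\in\tilde{\mathcal C}]$ for all but $o(m)$ roots. To see this, note that the component of a root is unchanged if it has fewer than $r-1$ nodes. By lemma A.1(a), larger non-giant components cover $o(n)$ nodes. Symmetry gives the reverse direction.

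**Step 3: comparing eigenvectors.** Let $\tilde\phi$ be any eigenvector of $\tilde G$ with eigenvalue $\lambda\in(0,y_1]$. The residual
$$e_0=(L-\lambda)\tilde\phi=(L-\tilde L)\tilde\phi$$
is supported on $X$. By (10), $\|e_0\|_2\le n^{-1+O(c^2)}$.

On $\mathcal C$ put $w=\tilde\phi-\Pi\tilde\phi$, so that $(L-\lambda)w=e_0-\Pi e_0$ there. The function $w$ involves only the eigenvalue $0$ and eigenvalues above $y_2$. By (2) and theorem 2.1, these are at distance $n^{-o(1)}$ or more from $\lambda$. Hence $\|w\|_2\le n^{-1+O(c^2)}$.

Let $(Y_u)$ be the continuous-time walk with generator $-L$, and let $T$ be its hitting time of $X$. For $z\in\mathcal C$, Dynkin's formula gives
$$w(z)=\mathbb E_z\Big[e^{\lambda(T\wedge t)}w(Y_{T\wedge t})-\int_0^{T\wedge t}e^{\lambda u}\,\Pi e_0(Y_u)\,du\Big].$$
The walk stopped at $X$ has the same law in $G$ and $\tilde G$. Define
$$I(z)=\mathbb E_z[W(Y_T);T\le t],\qquad\tilde I(z)=\mathbb E_z[\tilde W(Y_T);T\le t].$$
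Swapping the two configurations therefore exchanges $I$ and $\tilde I$.

We have $|w|\le W+\tilde W$, $|\Pi e_0|\le\|e_0\|_2W$, and $P_t|w|(z)\le\sqrt{P_{2t}(z,z)}\,\|w\|_2$. Therefore
$$|w(z)|\le n^{O(c^3)}\big(I(z)+\tilde I(z)\big)+n^{-1+O(c^2)}\Big(\sqrt{P_{2t}(z,z)}+\int_0^tP_uW(z)\,du\Big).\tag{11}$$
The right side does not depend on $\tilde\phi$.

Let $p(z,x)$ be the probability that the unstopped walk from $z$ visits $x$ by time $t$. Counting measure is stationary, and the total rate of jumps into $x$ is its degree. So $\sum_zp(z,x)\le1+\Delta t$. Also $I(z)\le\sum_{x\in X}p(z,x)W(x)$. By (9),
$$\mathbb E\sum_{z\in B_\ell(o_i)}I(z)\le2q^{r-1}\frac{V_\ell}{n}(1+\Delta t)\|W\|_1\le n^{-1-c^2\log(1/q)+O(c^3)}.$$
By (3) and Cauchy–Schwarz, and because $P_u$ preserves total mass,
$$\mathbb E\sum_{z\in B_\ell(o_i)\cap\mathcal C}\sqrt{P_{2t}(z,z)}\le n^{-\beta c/2+O(c^3)},\qquad\mathbb E\sum_{z\in B_\ell(o_i)}\int_0^tP_uW(z)\,du\le n^{-1+O(c^3)}.$$

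For small $c$, each of these three expectations, multiplied by its coefficient in (11), is at most $n^{-1-2\kappa}$. Apply Markov's inequality, and use symmetry for $\tilde I$. We conclude that whp, apart from $o(m)$ exceptions, every root $o_i\in\mathcal C$ satisfies
$$|\tilde\phi-\Pi\tilde\phi|\le n^{-1-\kappa}\quad\text{on }B_\ell(o_i),\tag{12}$$
simultaneously for all the eigenvectors $\tilde\phi$ considered.

**Step 4: the overlap.** As a function of $(\tilde G,\tilde\sigma)$, choose a rule $\Phi$ and eigenvectors $\tilde\phi^1,\dots,\tilde\phi^k$ that maximize the overlap. Whp their eigenvalues are at most $y_1$, since $k\le n^{\kappa/2}$. By symmetry, up to $o(1)$ in total variation, $(\tilde G,\tilde\sigma)$ is a block model and the roots are an independent uniform sample. Whp the overlap is therefore within $o(1)$ of its empirical version on the roots.

Fix an $n^{-2}$-net of the unit ball in the range of $\Pi$, depending only on $G$. Let $\psi^j$ be a net point closest to $\Pi\tilde\phi^j$. The sensitivity is at most $n^{1+\kappa/2}$. So by (8) and (12), whp the overlap is within $o(1)$ of
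$$\Big|\frac1m\sum_{i=1}^m\omega_i\,\sigma_{o_i}\mathbf 1[o_i\in\mathcal C]\,\Phi\big(B_\ell(o_i);\psi^1,\dots,\psi^k\big)\Big|.$$
The number of choices of $(\Phi,\psi^1,\dots,\psi^k)$ is at most
$$\exp(n^\gamma)\,(3n^2)^{kn^{2\kappa}}\le\exp(n^{3\kappa}).$$
The signs $\omega_i$ are independent of $G$, $\sigma$ and the roots, and $m\ge n^{4\kappa}$. By Hoeffding's inequality and a union bound, whp all these averages are $o(1)$. ∎

### A.4 Proof for theorem 2.3 (Size of the Fiedler field)

Apply theorem 2.1 with $\kappa=10^{-4}$, and define $W$ as in A.3 for this $\kappa$. We first prove that whp no eigenvector $\phi$ for $\lambda_1$ satisfies
$$\max\phi\ge n^{-3\kappa}\quad\text{and}\quad\min\phi\le-n^{-3\kappa}.\tag{13}$$

**Step 1: loose nodes.** Mark nodes independently with probability $\rho=n^{-1/40}$. Call a node *loose* if it is marked, has label $+1$, has degree at most one, and has no marked neighbour. Let $H$ be $G$ without its loose nodes.

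Given the labels, the marks and $H$, the loose nodes behave independently and identically. Each is isolated with probability $\Theta(1)$, and is attached to any given unmarked node with probability $\Theta(1/n)$.

Call an outcome *good* if lemma A.1(b), theorem 2.1 and (2) hold, $|\mathcal C|\ge\zeta n/2$, and:

- there are $\Omega(\rho n)$ isolated loose nodes;
- every connected set of marked nodes has at most $40$ nodes;
- the sum of $W$ over the marked nodes is at most $\rho n^{5\kappa}$.

The first item holds whp by Chebyshev's inequality, and the other two by Markov's inequality. Let $E_v$ be the event that the outcome is good and some $\phi$ satisfies (13) with $\phi(v)\ge n^{-3\kappa}$. On $E_v$, the node $v$ is unmarked.

For any function $f$ on $G$ and any $x\in H$,
$$L_Hf(x)=Lf(x)+\sum_{z\text{ loose},\,z\sim x}Lf(z).\tag{14}$$

Let $\Pi_H$ project onto the eigenvalues at most $y_2$ of the largest component of $H$. Attaching leaves cannot raise the ordered eigenvalues, as one sees by copying values to the leaves. So on good outcomes $\Pi_H$ has rank at most $n^{2\kappa}+1$.

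On $E_v$, (14) gives $\|(L_H-\lambda_1)\phi\|_2\le\rho n^{5\kappa}$, with norms taken on $H$. Since $\lambda_1\le y_1$, it follows that $\|\phi-\Pi_H\phi\|_2\le\frac12n^{-3\kappa}$. Hence $\Pi_H(v,v)\ge n^{-7\kappa}$. Given $H$, at most $2n^{9\kappa}$ nodes $v$ can therefore have $E_v$ occur.

**Step 2: many nodes on which only one sign matters.** Assume $E_v$, and put $f=\phi^+/\|\phi^+\|_2$ and $g=\phi^-/\|\phi^-\|_2$. Both have energy at most $\lambda_1$ and $L^1$ norm at most $n^{5\kappa}$.

Let $c_j$ be the coefficients of $f$ in an eigenbasis of $\mathcal C$. Then $c_0^2\le n^{10\kappa}/|\mathcal C|$ and $\sum_{j\ge1}(\lambda_j-\lambda_1)c_j^2\le\lambda_1c_0^2$. Hence
$$\|(L-\lambda_1)f\|_2^2\le(\lambda_1^2+2\Delta\lambda_1)c_0^2\le c_0^2.$$
By (14), $L_Hf\ge\lambda_1f-n^{-3/10}$ pointwise. The same holds for $g$.

Put $\nu=n^{-1/20}$ and $R=(L_H+\nu)^{-1}$. This symmetric matrix has nonnegative entries and row sums $1/\nu$. Consequently, on $H$,
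$$f\ge\lambda_1Rf-n^{-1/4},\qquad g\ge\lambda_1Rg-n^{-1/4}.\tag{15}$$
Since $f\le1$ and $f(v)\ge n^{-3\kappa}$, we obtain $R(x,v)\le n^{4\kappa}$ for all $x$.

The equation $(L_H+\nu)R(\cdot,v)=\mathbf 1_v$ shows that $R(v,v)\ge1/(\Delta+1)$. It also shows that $R(\cdot,v)$ changes by a factor at most $\Delta+1$ along an edge. Summing it over $A_0=\{x:R(x,v)\ge\nu\}$ gives
$$1\le|A_0|\,\nu\,\big(n^{4\kappa}+\Delta(\Delta+1)\big).$$

Every node of $A_0$ is within distance $40$ in $H$ of an unmarked node. Thus there is a set $A$ of $\lceil n^{1/20-6\kappa}\rceil$ unmarked nodes with $R(x,v)\ge\nu n^{-\kappa}$. Choose it using only $H$, the marks and $v$. From (15) and $g(v)=0$,
$$\min_Af\ge n^{-1/20-5\kappa},\qquad\sum_Ag\le n^{-1/5+2\kappa}.\tag{16}$$

**Step 3: an antichain.** Suppose $G'$ arises from $G$ by attaching one or more isolated loose nodes to $A$. We show that $E_v$ cannot hold for both graphs. Assume it does, and write $\lambda_1'$ for the Fiedler value of $G'$. We use the inequality
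$$\mathcal E(u)\ge\lambda_1\big(\|u\|_2^2-\|u\|_1^2/|\mathcal C|\big)$$
for functions on the giant component of either graph.

First extend the function $f$ of $G$ to the new leaves by copying values. Its energy is unchanged. By (16), its squared norm increases by at least $n^{-1/10-10\kappa}$. Its $L^1$ norm stays below $n^{6\kappa}$. So $\lambda_1'\le\lambda_1-n^{-1/8}$.

Next take the function $g$ of $G'$, and set it to zero on $A$ and on the loose nodes attached to $A$. At a leaf, $g$ equals its value at the neighbour divided by $1-\lambda_1'$. By (16), this modification changes the energy and squared norm by at most $n^{-1/5+3\kappa}$. The resulting function has the same energy in $G$ as in $G'$. So $\lambda_1\le\lambda_1'+n^{-1/6}$, a contradiction.

Now condition also on all attachments outside $A$. If $E_v$ is still possible, there are $\Omega(\rho n)$ remaining loose nodes. Generate their state from a random ordering, independent anchors in $A$, and an independent binomial number $J$, by attaching the first $J$ nodes. The variance of $J$ is $\Omega(\rho|A|)$. Given the ordering and the anchors, $E_v$ holds for at most one value of $J$. Its conditional probability is therefore
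$$O\big((\rho|A|)^{-1/2}\big)=O(n^{-1/80+3\kappa}).$$
A union bound over the $2n^{9\kappa}$ possible nodes $v$ excludes (13).

**Step 4: conclusion.** If $\lambda_1$ were multiple, continuity would give an eigenvector with
$$\max\phi=-\min\phi=\|\phi\|_\infty\ge1/\|\phi\|_1\ge n^{-2\kappa}.$$
It would satisfy (13). So whp $\lambda_1$ is simple, and we may choose the sign of $\phi_1$ so that $\max\phi_1<n^{-3\kappa}$.

Fix $\delta>0$ and put $\theta=1/(n\sqrt{\log n})$. Suppose $\phi_1>\theta$ on at most $(1-\delta)|\mathcal C|$ nodes. Then (6) and (7) give
$$\|\phi_1^+\|_1\le\|(\phi_1-\theta)^+\|_1+n\theta=o(1).$$
This is impossible, because $\|\phi_1^+\|_1=\frac12\|\phi_1\|_1\ge\frac12$. As $\delta$ is arbitrary, whp $\phi_1>\theta$ at all but $o(n)$ nodes of $\mathcal C$. At those nodes, by (2),
$$\|F_{x,:}\|_1\ge|L\phi_1(x)|\ge\lambda_1\theta\ge1/(n\log^3n).\qquad∎$$

### A.5 Proof for theorem 3.1 (Lower bound for DGNs)

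Condition on the input features. A DGN with $\ell$ layers is then a rule of radius $\ell$. Set its output to zero on balls containing a degree above $\Delta$, which whp changes nothing.

Changing an eigenvector by $\eta$ in the maximum norm changes each row of $\hat F$ by at most $4\Delta\eta/\epsilon$ in $L^1$. Each aggregator is $2$-Lipschitz in the features and vanishes on zero features. By induction over layers, there is $C_\Lambda$ such that the features are bounded by $C_\Lambda^{\ell+1}$ and the output is $C_\Lambda^{\ell+1}$-Lipschitz in the rows of the normalized fields. The sensitivity is thus at most $4\Delta C_\Lambda^{\ell+1}/\epsilon$.

In case 1, this is at most $n^{1+\gamma}$ when $\gamma'\le\gamma$ is small enough. Theorem 2.2 applies.

In case 2, replace $\epsilon$ by $\epsilon+n^{-1-\gamma/2}$. Theorem 2.2 applies to the modified networks. By theorem 2.3, outside a set of $o(n)$ nodes, each normalized row changes by at most $n^{-\gamma/2}\log^3n$ in $L^1$. For bounded $\ell$ we have $\mathbb E|B_\ell(x)|^2=O(1)$. By Cauchy–Schwarz, whp only $o(n)$ nodes lie within distance $\ell$ of the exceptional set. At every other node the outputs change by $o(1)$, uniformly over the family. The overlaps therefore change by $o(1)$. ∎
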